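# Sharp Thresholds for Finding Graph Clusters by PageRank and Diffusion Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $n$-vertex graph made of a fixed number of clusters of comparable volume, each with Cheeger ratio at most $h$ and inner conductance at least $\phi$. Chung and Tsiatas proposed recovering the clusters as Voronoi regions of PageRank distance when $\phi$ is at least of order $\sqrt{h\log n}$. We show that a random-walk distance succeeds down to $\phi$ of order $\sqrt{h\log n/\log\log n}$. This factor cannot be lowered: on an example with three clusters and constant $\phi$, every nonnegative mixture of random walks fails, with every choice of seed vertices. For PageRank itself the threshold is polynomial in $n$. With random seeds it has order $(nh^4)^{1/7}$ for the best jumping constant, and order $(nh^2)^{1/3}$ if that constant must pass the PageRank variance test. Both orders are sharp on bounded-degree graphs when $\phi$ is small and $h\le\phi^3$. In particular, the guarantee stated by Chung and Tsiatas needs a stronger hypothesis.

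## 1. Introduction

A simple way to divide a network into communities is to choose a seed in each one and send every vertex to the nearest seed. Shortest paths say little about communities in a small-world graph, so nearness is often measured by comparing the distributions of random walks. This raises two questions. How pronounced must the communities be for the method to work, and how much does the choice of walk matter?

The algorithm of [Chung and Tsiatas 12] compares personalized PageRank vectors. It selects the jumping constant $\alpha$ among the critical points of a function $\Phi$ called the PageRank variance, and it uses the PageRank vectors of random seeds as centers. Its stated guarantee asks for inner conductance $\phi$ of order $\sqrt{h\log n}$. In other words, the *gap* $g=\phi^2/h$ should be of order $\log n$.

Later work based on distances has a similar requirement. The lazy-walk methods of [Czumaj et al. 15, Peng 20] use a logarithmic gap, and the heat-kernel algorithm of [Peng et al. 17] uses a polylogarithmic one. Methods that compute or approximate the bottom eigenvectors need only a gap independent of $n$ [Peng et al. 17, Gluch et al. 21, Shen and Peng 23].

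The closest earlier limitation is in [Chiplunkar et al. 18, Section 1.4.1], which compares two graphs with constant gap. In the first, based on [Czumaj et al. 15], walk distances inside a cluster are fairly large. In the second, made of three coupled copies of an expander, distances between clusters are tiny. Hence no fixed distance cutoff suits both. That argument does not apply to nearest-seed rules or to a walk tuned to the graph, and it does not locate the threshold. One of our constructions builds on these two effects and makes them occur in a single graph, for all walk lengths at once.

We prove the following thresholds for a fixed number of clusters of comparable volume. The sufficient conditions use one random seed from each cluster, and the examples showing necessity have three clusters.

| Rule | Sufficient order of $\phi$ | Range in which it is shown necessary |
|---|---|---|
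| Best mixture of walks | $\sqrt{h\log n/\log\log n}$ | constant $\phi$, arbitrary seeds |
| PageRank, best $\alpha$ | $(nh^4)^{1/7}+\sqrt h$ | small $\phi$, $h\le\phi^3$, random seeds |
| PageRank, best $\alpha$ passing the variance test | $(nh^2)^{1/3}+\sqrt h$ | small $\phi$, $h\le\phi^3$ |

Thus the logarithmic gap can be improved by a factor of $\log\log n$ and no more. With PageRank, a logarithmic gap is far from sufficient.

Sections 2 and 3 give the definitions, and Section 4 states the theorems. Section 5 collects spectral estimates, including the eigenvalue count that determines the exponents above. We prove the positive results in Section 6 and construct the two examples in Sections 7 and 8.

## 2. Preliminaries

Let $G=(V,E)$ be a connected simple graph on $n$ vertices, with degrees $d_v$, degree matrix $D$, and random walk matrix $P$. Put $\mathrm{vol}(S)=\sum_{v\in S}d_v$ and $\pi(S)=\mathrm{vol}(S)/\mathrm{vol}(G)$. The lazy walk is $W=(I+P)/2$, and $\Delta=I-W$.

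For functions on $V$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. The Euclidean norm is $|\cdot|$, and logarithms are natural. The eigenvalues of $\Delta$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le1$, with orthonormal eigenfunctions $f_1=1,f_2,\dots,f_n$. We have $\sum_jf_j(v)^2=1/\pi(v)$ and
$$\mathcal E(f):=\langle f,\Delta f\rangle=\frac1{2\,\mathrm{vol}(G)}\sum_{\{x,y\}\in E}(f(x)-f(y))^2 .$$

Fix $k\ge2$ and $\beta\in(0,1]$. For $h,\phi\in(0,1]$, a partition $S_1,\dots,S_k$ of $V$ is an *$(h,\phi)$-clustering* if for each $i$:

1. $e(S_i,V\setminus S_i)\le h\,\mathrm{vol}(S_i)$.
2. $\pi(S_i)\ge\beta/k$.
3. $e(T,S_i\setminus T)\ge\phi\,\mathrm{vol}(T)$ for all $T\subseteq S_i$ with $\mathrm{vol}(T)\le\mathrm{vol}(S_i)/2$.

We always write $g=\phi^2/h$. *Random seeds* are independent vertices $v_1,\dots,v_k$, with $v_i$ drawn from $\pi$ conditioned on $S_i$. The *error* of a partition $R_1,\dots,R_k$ is $\sum_i\pi(S_i\setminus R_i)$.

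The letters $c,C$ denote positive constants, which may change from line to line. They depend only on $k$, $\beta$, and any parameters declared fixed.

## 3. Diffusion Distances and Voronoi Regions

A *diffusion* is a matrix $F=\sum_{s\ge0}w_sP^s$ with $w_s\ge0$ and $\sum_s w_s=1$. Lazy walks, heat kernels, and products of diffusions are all diffusions. Write $F_j$ for the eigenvalue of $F$ on $f_j$, and let
$$\kappa_F(x,y)=F(x,y)/\pi(y)=\sum_jF_jf_j(x)f_j(y).$$

Take two diffusions $F,\tilde F$, one for the vertices and one for the centers. The *$(F,\tilde F)$-regions* of the seeds $v_1,\dots,v_k$ place $x$ in $R_i$ when $i$ minimizes
$$\mathrm{vol}(G)\,\bigl|(F(x,\cdot)-\tilde F(v_i,\cdot))D^{-1/2}\bigr|^2=\sum_j\bigl(F_jf_j(x)-\tilde F_jf_j(v_i)\bigr)^2.\tag{3.1}$$
Ties are broken by any fixed priority order on the indices. Equivalently, $i$ maximizes $\kappa_{F\tilde F}(x,v_i)-\frac12\kappa_{\tilde F^2}(v_i,v_i)$. This is a special case of the rule
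$$x\in R_i\quad\text{when $i$ maximizes}\quad\kappa_F(x,v_i)-o_i,\tag{3.2}$$
in which $F$ is any diffusion and the *offsets* $o_i$ are any real numbers.

For $\alpha\in(0,1)$, the PageRank matrix is the diffusion $\rho_\alpha=\alpha\sum_t(1-\alpha)^tW^t$. Its rows are the personalized PageRank vectors $\rho(\alpha,v)$. Its eigenvalues are $r_j=r(\lambda_j)$, where
$$r(\lambda)=\frac b{b+\lambda},\qquad b=\frac\alpha{1-\alpha}.$$

We call the $(\rho_\alpha,\rho_\alpha^m)$-regions the *PageRank regions of order $m$*. Order 1 uses the seeds themselves as centers. Order 2 uses the centers $\rho(\alpha,v_i)$ of [Chung and Tsiatas 12], with distance given by the norm formula in their Section 3. By (3.1), their PageRank variance is
$$\Phi(\alpha)=\sum_vd_v\bigl|(\rho(\alpha,v)-\rho(\alpha,\rho(\alpha,v)))D^{-1/2}\bigr|^2=\sum_jr_j^2(1-r_j)^2.\tag{3.3}$$
Their *variance test* retains the roots of $\Phi'$ at which $\Phi\le\epsilon$.

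## 4. The Recovery Thresholds

The first two theorems concern the best possible diffusion.

**Theorem 4.1.** *Let $G$ have an $(h,\phi)$-clustering, and let $t=\lceil6\phi^{-2}\log n\rceil$. The $(W^t,W^t)$-regions of random seeds have expected error at most $Cn^{64/g}/g$. In particular, the expected error tends to zero as $n\to\infty$ if $g\ge128\log n/\log\log n$.*

**Theorem 4.2.** *For infinitely many $n$, there is a regular graph with an $(h,1/5)$-clustering into three equal parts, where $h\le C\log\log n/\log n$, that has the following property. For every diffusion $F$, all vertices $v_1,v_2,v_3$, and all real offsets, the rule (3.2) has error at least $1/13$.*

The diffusion, seeds, and offsets in Theorem 4.2 may all be chosen with knowledge of the clusters. Since the seeds are arbitrary, relabeling the regions does not help either.

The next two theorems concern PageRank.

**Theorem 4.3.** *Fix an integer $m\ge1$ and $\epsilon\in(0,1)$. There is $c_0>0$ such that the following hold for every graph with an $(h,\phi)$-clustering.*

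(i) *If $1+n\phi\le c_0g^{2m}$, then for some $\alpha$ the PageRank regions of order $m$ of random seeds have expected error at most $\epsilon$.*

(ii) *If $1+n\phi\le c_0g^2$, then this $\alpha$ can be taken to be a local minimum of $\Phi$ with $\Phi(\alpha)\le\epsilon$.*

**Theorem 4.4.** *Fix an integer $m\ge1$ and $\epsilon\in(0,1)$. There are $C_0,\phi_0>0$ such that, whenever $\phi\le\phi_0$ and $0<h\le\phi^3$, there is a graph with maximum degree at most $C_0$, with $n\phi\le C_0g^{2m}$, and with an $(h,\phi)$-clustering for $k=3$ and $\beta=0.9$, for which the following hold.*

(i) *With probability at least $1-\epsilon$ over random seeds, the PageRank regions of order $m$ have error at least $1/4$ for all $\alpha\in(0,1)$ simultaneously.*

(ii) *$\Phi(\alpha)>1$ at every root $\alpha\in(0,1)$ of $\Phi'$.*

The boundary $n\phi\asymp g^{2m}$ reads $\phi^7\asymp nh^4$ for $m=2$ and $\phi^3\asymp nh^2$ for $m=1$. This gives the last two rows of the table.

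We remark that Theorem 4.4 contradicts [Chung and Tsiatas 12, Theorem 4.1] as stated. Take $h=\phi^3$, so that $\log n=O(\log(1/\phi))$. By condition 3, a subset of $S_i$ with volume at most $(1-\epsilon)\mathrm{vol}(S_i)$ has Cheeger ratio at least $\epsilon\phi$. For small $\phi$ this exceeds any fixed multiple of $\sqrt{h\log n}$, so the graph is clusterable in their sense. Yet their algorithm rejects every root of $\Phi'$ in $(0,1)$.

## 5. Several Facts about Clustered Graphs

The first lemma is a form of the structure theorem of [Peng et al. 17]; see also [Czumaj et al. 15, Gluch et al. 21]. We include the short proof. Let $\mathbf f=(f_1,\dots,f_k)$, let $p_i\in\mathbb R^k$ be its $\pi$-average over $S_i$, and let $i(x)$ be the index of the cluster containing $x$.

**Lemma 5.1.** *For an $(h,\phi)$-clustering, $\lambda_k\le h$ and $\lambda_{k+1}\ge\phi^2/4$. Moreover,*
$$\sum_x\pi(x)\,|\mathbf f(x)-p_{i(x)}|^2\le4k/g,$$
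*and if $g\ge6$ then $|p_i-p_l|\ge1$ for $i\ne l$.*

*Proof.* If $u$ is constant on each cluster, condition 1 gives $\mathcal E(u)\le h\|u\|^2$. Hence $\lambda_k\le h$.

Let $\bar f$ be obtained by averaging $f$ over each cluster. Apply Cheeger's inequality [Chung 97] to each cluster, with loops added to restore the degrees. It gives $\|f-\bar f\|^2\le4\phi^{-2}\mathcal E(f)$. This proves the bound on $\lambda_{k+1}$, and summing over $f_1,\dots,f_k$ proves the display.

Finally, let $u=1_{S_i}/\pi(S_i)-1_{S_l}/\pi(S_l)$, so that $\|u\|^2\ge4$. Then
$$|p_i-p_l|^2=\sum_{j\le k}\langle u,f_j\rangle^2\ge\|u\|^2-\mathcal E(u)/\lambda_{k+1}\ge(1-4/g)\|u\|^2\ge1.\qquad\square$$

The next lemma shows that only $O(1+n\phi)$ eigenvalues can be of order $\phi^2$. Its proof follows Nash's truncation method, as used in [Goel et al. 06]. Related eigenvalue counts appear in [Lyons and Oveis Gharan 18]. We average the sizes of level sets over all starting vertices, which removes the need for any assumption on the degrees.

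**Lemma 5.2.** *For an $(h,\phi)$-clustering and any $x>0$, at most $C(1+nx/\phi)$ eigenvalues are at most $x$. Consequently, for fixed $s\ge2$,*
$$\sum_{j>k}\lambda_j^{-s}\le C(1+n\phi)\,\phi^{-2s}.$$

*Proof.* Let $u\ge0$ be supported on a nonempty set $A$ with $\pi(A)\le\beta/(2k)$. We first show that
$$\mathcal E(u)\ge\frac{\phi}{2|A|}\|u\|^2.\tag{5.1}$$
List $A$ as $x_1,x_2,\dots$ in decreasing order of $u$. Put $A_i=\{x_1,\dots,x_i\}$ and $\delta_i=u(x_i)-u(x_{i+1})$, taking the value after the last vertex to be zero. Each $A_i$ contains at most half the volume of each cluster, so at least $\phi\,\mathrm{vol}(A_i)$ edges leave it. Hence
$$\sum_{\{x,y\}\in E}(u(x)-u(y))^2\ge\phi\sum_i\delta_i^2\,\mathrm{vol}(A_i).$$
By Cauchy–Schwarz, $u(x_j)^2\le|A|\sum_{i\ge j}\delta_i^2$. Thus $\sum_xd_xu(x)^2\le|A|\sum_i\delta_i^2\,\mathrm{vol}(A_i)$, and (5.1) follows.

Now let $H_t=e^{-t\Delta}$, which is a stochastic matrix. Put $u_v=H_t(\cdot,v)$, $z_v=H_{2t}(v,v)$, and $Z(t)=\sum_vz_v=\sum_je^{-2t\lambda_j}$. Reversibility gives
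$$\langle u_v,1\rangle=\pi(v),\qquad\|u_v\|^2=\pi(v)z_v,\qquad\sum_v\frac{\mathcal E(u_v)}{\pi(v)}=-\frac{Z'(t)}2.$$
The level sets $B_v=\{u_v>z_v/4\}$ satisfy
$$\sum_vz_v|B_v|\le4\sum_{x,v}H_t(x,v)=4n,\qquad\sum_vz_v\,\pi(B_v)\le4.$$

Suppose that $Z(t)\ge16k/\beta$, and let $U=\{v:\pi(B_v)\le\beta/(2k)\}$. The second inequality gives $\sum_{v\in U}z_v\ge Z/2$.

The function $(u_v-z_v/4)_+$ is supported on $B_v$ and has energy at most $\mathcal E(u_v)$. Its square is at least $u_v^2-z_vu_v/2$, so its squared norm is at least $\pi(v)z_v/2$. By (5.1) and Cauchy–Schwarz,
$$-\frac{Z'}2\ge\frac\phi4\sum_{v\in U}\frac{z_v}{|B_v|}\ge\frac\phi4\cdot\frac{(Z/2)^2}{4n}.$$
So $(1/Z)'\ge\phi/(32n)$ as long as $Z\ge16k/\beta$. Since $Z$ decreases,
$$Z(t)\le\max\{16k/\beta,\ 32n/(\phi t)\}.$$
The number of eigenvalues at most $x$ is at most $eZ(1/(2x))$, which proves the first claim. The second follows by summing over dyadic intervals starting at $\phi^2/4$. $\square$

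## 6. Analyzing the Voronoi Regions

One estimate yields both positive results.

**Lemma 6.1.** *Let $G$ have an $(h,\phi)$-clustering, and let $F,\tilde F$ be functions of $\Delta$ with eigenvalues in $[-1,1]$. Put*
$$\theta=\min_{j\le k}|F_j|,\qquad\sigma=\max_{j\le k}|F_j-\tilde F_j|,\qquad\tau=\sum_{j>k}\tilde F_j^2 .$$
*If $\theta>0$, then the regions (3.1) of random seeds have expected error at most $C\theta^{-4}(1/g+\sigma^2+\tau)$.*

*Proof.* We may assume $g\ge6$. Split the vector $(F_jf_j(x))_j$ into its first $k$ coordinates $\xi(x)$ and the remaining coordinates $\zeta(x)$. Define $\tilde\xi,\tilde\zeta$ in the same way from $\tilde F$. After the common term $|\zeta(x)|^2$ is removed, (3.1) becomes
$$|\xi(x)-\tilde\xi(v_i)|^2+|\tilde\zeta(v_i)|^2-2\,\zeta(x)\cdot\tilde\zeta(v_i).\tag{6.1}$$

Let $q_i=\mathrm{diag}(F_1,\dots,F_k)\,p_i$. By Lemma 5.1, these points are at least $\theta$ apart. For independent $x,v$ with distribution $\pi$, the same lemma and orthonormality give
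$$\mathrm E|\xi(x)-q_{i(x)}|^2\le4k/g,\qquad\mathrm E|\tilde\xi(v)-q_{i(v)}|^2\le8k/g+2k\sigma^2,$$
$$\mathrm E|\tilde\zeta(v)|^2=\tau,\qquad\mathrm E\bigl(\zeta(x)\cdot\tilde\zeta(v)\bigr)^2\le\tau.$$
Conditioning $v$ on a cluster multiplies these bounds by at most $k/\beta$. By Markov's inequality, outside an event of the claimed probability we have, for every $l$,
$$|\xi(x)-q_{i(x)}|,\ |\tilde\xi(v_l)-q_l|\le\frac\theta8,\qquad|\tilde\zeta(v_l)|^2,\ |\zeta(x)\cdot\tilde\zeta(v_l)|\le\frac{\theta^2}{16}.$$
Then (6.1) is at most $4\theta^2/16$ for $i=i(x)$, and at least $7\theta^2/16$ for every other $i$. $\square$

If $g\ge6$ and $F=\tilde F$ is the projection onto $f_1,\dots,f_k$, the lemma gives the known error bound $O(1/g)$. The obstruction in Theorem 4.2 therefore comes from the nonnegativity of the weights $w_s$.

*Proof of Theorem 4.1.* We may assume $g\ge6$, so that $h\le1/6$. Since $G$ is connected, $h\ge n^{-2}$. Here $\sigma=0$ and
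$$\tau\le ne^{-t\phi^2/2}\le n^{-2}\le1/g.$$
Also $t\le8\phi^{-2}\log n$, so $\theta\ge(1-h)^t\ge e^{-2ht}\ge n^{-16/g}$. Now apply Lemma 6.1. If $g\ge128\log n/\log\log n$, the resulting bound is $O(\log\log n/\sqrt{\log n})$. $\square$

*Proof of Theorem 4.3.* (i) Take $b=h/\delta$ with $0<\delta\le1/2$. Then $1-r_j\le\delta$ for $j\le k$, so $\theta\ge1/2$ and $\sigma\le m\delta$. Since $r_j\le b/\lambda_j$, Lemma 5.2 gives
$$\tau=\sum_{j>k}r_j^{2m}\le C(1+n\phi)(\delta g)^{-2m}\le Cc_0\delta^{-2m}.$$
Also $1/g\le c_0^{1/(2m)}$. Choose $\delta$ small, then $c_0$ small, and apply Lemma 6.1.

(ii) The same estimates with exponent 2, together with (3.3), give $\Phi\le\epsilon':=k\delta^2+Cc_0\delta^{-2}$ at $b=h/\delta$. We can make $\epsilon'$ as small as we wish. For small $c_0$, this value of $b$ lies strictly between $\lambda_k$ and $\lambda_{k+1}$.

At $b=\lambda_k$ and at $b=\lambda_{k+1}$, one term of (3.3) equals $1/16$. So for $\epsilon'<1/16$, the minimum of $\Phi$ over this interval is attained in its interior and is at most $\epsilon'$. At the minimum, $r_j\ge1/2$ for $j\le k$ and $r_j\le1/2$ for $j>k$. Hence
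$$\sum_{j\le k}(1-r_j)^2+\sum_{j>k}r_j^2\le4\epsilon'.$$
This gives $\theta\ge1/2$ and $\sigma^2+\tau\le4m^2\epsilon'$, and Lemma 6.1 completes the proof. $\square$

## 7. A Graph on Which Every Diffusion Fails

We build the example for Theorem 4.2 as a product of two graphs. The first is small. Its slowest eigenfunction is constant on the second cluster, with a value strictly between the two values it takes on the first cluster. The second graph is an expander in which most distances are large. A walk long enough to reach a typical vertex retains essentially only that one eigenfunction of the small graph.

Let $\nu$ be a large odd integer, and put $u=(3\nu-1)/2$ and $q=3u\nu$. Consider the symmetric matrix
$$\begin{pmatrix}
*&q&3u&3u&0&0\\
q&*&3u&3u&3\nu&3\nu\\
3u&3u&*&q&u&u\\
3u&3u&q&*&u&u\\
0&3\nu&u&u&*&q\\
0&3\nu&u&u&q&*
\end{pmatrix},$$
with diagonal entries chosen to make every row sum $2q$. All entries are integers in $[0,q]$.

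For each integer $j\in[0,q]$, fix a symmetric circulant $0$–$1$ matrix on $\mathbb Z_q$ with row sum $j$. Substituting these matrices for the entries gives a $2q$-regular graph $\Gamma$ on $6q$ vertices, with loops allowed and counted once. Call its blocks $U_1^+,U_1^-,U_2^+,U_2^-,U_3^+,U_3^-$, and let $U_i=U_i^+\cup U_i^-$.

Each vertex has at most $15\nu$ neighbors outside its own $U_i$. Therefore
$$P_\Gamma=Q+O(1/\nu)\quad\text{in operator norm},\tag{7.1}$$
where $Q$ averages over each $U_i$. Let $f$ be the function with values
$$1+1/\nu,\quad1-1/\nu,\quad1,\quad1,\quad-2,\quad-2$$
on the six blocks, so that $\|f\|^2\le3$. Put $\mu=1-1/\nu$ and $L=\lceil6\nu\log\nu\rceil$.

**Lemma 7.1.** *For $s\ge L$ and all vertices $z,a$ of $\Gamma$,*
$$\left|6qP_\Gamma^s(z,a)-1-\mu^s\frac{f(z)f(a)}{\|f\|^2}\right|\le27\nu^{-4}\mu^s.$$

*Proof.* Apply the combinatorial Laplacian of $\Gamma$ to $f$. On $U_1^+$, $U_1^-$, $U_2$, and $U_3$, the result takes the values
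$$6u+\frac{6u}\nu,\qquad-6u-\frac{6u}\nu+6(3\nu-1),\qquad6u,\qquad-6u-3(3\nu-1).$$
This is $6uf$. Since $2q=6u\nu$, we get $P_\Gamma f=\mu f$.

Deleting the edges that leave $U_3$ can only lower the Laplacian eigenvalues. After the deletion, the functions constant on each $U_i$ form an invariant subspace with eigenvalues $0,0,12u$. On its orthogonal complement, the eigenvalues are at least $2q-O(\nu)>12u$. So the third Laplacian eigenvalue of $\Gamma$ is at least $12u$.

Together with (7.1), this shows that $1$ and $\mu$ are simple eigenvalues of $P_\Gamma$, and that all the others have absolute value at most $1-2/\nu\le\mu^2$. By Cauchy–Schwarz, the others contribute at most $6q\mu^{2s}$ in absolute value to $6qP_\Gamma^s(z,a)$. Finally, $6q\le27\nu^2$ and $\mu^s\le\nu^{-6}$. $\square$

The second factor is a random Cayley graph, as in [Alon and Roichman 94].

**Lemma 7.2.** *There is a simple Cayley graph $H$ on $\mathbb F_2^{20L}$ whose nontrivial walk eigenvalues lie in $[-1/2,1/2]$, and whose balls of radius $L$ have at most $2^{9L}$ vertices.*

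*Proof.* Choose $160L$ generators independently and uniformly. With high probability they are distinct and nonzero. By Hoeffding's inequality, a given nontrivial character has average outside $[-1/2,1/2]$ with probability at most $2e^{-20L}$, so a union bound covers all characters. A ball of radius $L$ has at most $\sum_{i\le L}\binom{160L}i\le(160e)^L\le2^{9L}$ vertices. $\square$

Let $G$ be the tensor product of $H$ and $\Gamma$. Thus $(x,z)$ and $(y,a)$ are adjacent when $x\sim y$ and $z\sim a$, and $P=P_H\otimes P_\Gamma$. This graph is simple and regular. It is connected because $1$ is a simple eigenvalue of $P$. Put $S_i=V(H)\times U_i$.

**Lemma 7.3.** *The sets $S_1,S_2,S_3$ form a $(2/\nu,1/5)$-clustering, and $\log n=\Theta(\nu\log\nu)$.*

*Proof.* At each vertex, the fraction of edges leaving the cluster is at most $15\nu/(2q)\le2/\nu$.

On functions supported in $S_i$, the operator $P_H\otimes Q$ has eigenvalue $1$ on constants, and its other eigenvalues are at most $1/2$. Let $T\subseteq S_i$ with $|T|\le|S_i|/2$. By (7.1), a step from a uniform vertex of $T$ stays in $T$ with probability at most $3/4+O(1/\nu)$. It therefore enters $S_i\setminus T$ with probability at least $1/4-O(1/\nu)\ge1/5$.

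The last claim follows from $n=6q\,2^{20L}$. $\square$

*Proof of Theorem 4.2.* By Lemma 7.3, $h=2/\nu$ is of order $\log\log n/\log n$. Fix $F=\sum_sw_sP^s$, the offsets, and the seeds. Write $v_1=(y_1,a_1)$ and $v_2=(y_2,a_2)$. The translation $x\mapsto x^*=x+y_1+y_2$ is an automorphism of $H$ that exchanges $y_1$ and $y_2$.

*Case 1: $f(a_1)=f(a_2)$.* Some automorphism of $\Gamma$ exchanges $a_1$ and $a_2$ and preserves each $U_i$. To obtain it, apply a suitable reflection of $\mathbb Z_q$ to all six blocks, and if necessary exchange the two halves of $U_2$ or of $U_3$. Combined with the translation, this gives an automorphism of $G$ that exchanges $v_1,v_2$ and preserves each cluster.

Let $i\in\{1,2\}$ be the index with the larger offset, or with the lower priority if the offsets are equal. Every $w\in R_i$ satisfies $\kappa_F(w,v_i)>\kappa_F(w,v_{3-i})$, and the automorphism reverses this inequality. So at most half of $S_i$ lies in $R_i$, and the error is at least $1/6$.

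*Case 2: $f(a_1)\ne f(a_2)$.* Then $|f(a_1)-f(a_2)|\ge1/\nu$. For $x\in V(H)$ and $i=1,2$, define
$$M_i(x)=|V(H)|\sum_sw_s\mu^sP_H^s(x,y_i)\ge0,\qquad\Lambda(x)=M_1(x)f(a_1)-M_2(x)f(a_2).$$

Call $x$ *far* if its distance from both $y_1$ and $y_2$ exceeds $L$. For far $x$, only terms with $s>L$ contribute to $\kappa_F((x,z),v_i)$. Since the weights are nonnegative, Lemma 7.1 gives
$$\kappa_F((x,z),v_1)-\kappa_F((x,z),v_2)=A(x)+\Lambda(x)\frac{f(z)}{\|f\|^2}+\delta(x,z),\tag{7.2}$$
where $A(x)$ does not depend on $z$ and $|\delta(x,z)|\le27\nu^{-4}(M_1(x)+M_2(x))$.

We must rule out cancellation in $\Lambda$. The translation preserves the set of far vertices and exchanges $M_1$ with $M_2$, so
$$\Lambda(x)+\Lambda(x^*)=(M_1(x)+M_2(x))\,(f(a_1)-f(a_2)).$$
Hence at least half of the far vertices satisfy $|\Lambda(x)|\ge(M_1(x)+M_2(x))/(2\nu)$.

Fix such an $x$, and take any $z^-\in U_1^-$, $z^0\in U_2$, and $z^+\in U_1^+$. Along this sequence, $f$ increases in steps of $1/\nu$. The middle term of (7.2) therefore moves in one direction, in steps of at least $(M_1(x)+M_2(x))/(6\nu^2)$. For large $\nu$, this is at least twice the bound on $\delta$. So the value of (7.2) at $z^0$ lies weakly between its values at $z^-$ and $z^+$.

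It follows that if $(x,z^-)$ and $(x,z^+)$ both prefer $v_1$ to $v_2$, then so does $(x,z^0)$. The three vertices cannot all be assigned correctly. As $z^-,z^0,z^+$ were arbitrary, one of the sets $\{x\}\times U_1^-$, $\{x\}\times U_2$, $\{x\}\times U_1^+$ is entirely misassigned. This is at least one sixth of $\{x\}\times V(\Gamma)$.

By Lemma 7.2, all but a fraction $2^{1-11L}$ of the vertices of $H$ are far. The error is thus at least $(1-2^{1-11L})/12\ge1/13$. $\square$

## 8. A Small Graph on Which PageRank Fails

The example for Theorem 4.4 has two sources of error. When $\alpha$ is not too small, the diagonal term $\kappa_{\tilde F^2}(v,v)$ is so large in one cluster that its seed attracts almost nothing. A similar dominance of diagonal terms is known for commute distances [von Luxburg et al. 14]. When $\alpha$ is very small, the slowest eigenfunction sends that cluster to another seed.

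In this section, $c$ and $C$ depend only on $m$ and $\epsilon$. We choose four further constants in order: $\eta$ small, an integer $d$ large, $M$ large, and $\phi_0$ small. Note that $g\ge1/\phi\ge1/\phi_0$.

Let $\ell=\lfloor1/(10\phi)\rfloor$. Let $N$ and $N'$ be even integers nearest to $Mg^{2m}$ and $2N\ell/d$, respectively. For fixed large $d$ and every sufficiently large even order, there is a $d$-regular graph with second adjacency eigenvalue at most $d/2$ [Friedman 08]. Take such graphs on disjoint sets $X_1,X_2,X_3$ of sizes $N',N,N'$, and add the following.

- Through each vertex of $X_2$, add a cycle of length $\ell$ whose other vertices are new. We call that vertex the *root* of the cycle.
- Add a matching with $p=\lfloor hN\ell/2\rfloor$ edges between $X_1$ and $X_2$, and $\lfloor\eta p\rfloor$ edges between $X_2$ and $X_3$.

Let $S_1=X_1$ and $S_3=X_3$, and let $S_2$ be the union of the cycles.

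Each $S_i$ has volume $(1+o(1))2N\ell$ as $\phi\to0$, and $n\phi\le CN$. The assumption $h\le\phi^3$ gives $cM\le p\le N/2$. So the matching exists, and its two parts have sizes of order $h\,\mathrm{vol}(G)$ and $\eta h\,\mathrm{vol}(G)$. The maximum degree is at most $d+3$.

**Lemma 8.1.** *The sets $S_1,S_2,S_3$ form an $(h,\phi)$-clustering.*

*Proof.* Only condition 3 needs checking. Every $Y\subseteq X_i$ satisfies $e(Y,X_i\setminus Y)\ge\frac d2|Y|(1-|Y|/|X_i|)$. This settles $S_1$ and $S_3$.

Let $T\subseteq S_2$ have at most half the volume of $S_2$. Let $Y=T\cap X_2$, and let $s$ be the number of cycles that $T$ splits. Each cycle has volume $2\ell+d$ or $2\ell+d+1$, so $\mathrm{vol}(T)\le3\ell(s+|Y|)$.

If $|Y|\le3N/4$, at least $s+|Y|$ edges are cut. Otherwise $s\ge0.15N$, because at most $0.6N$ cycles lie inside $T$, while $\mathrm{vol}(T)\le1.5N\ell$. In both cases at least $\mathrm{vol}(T)/(10\ell)\ge\phi\,\mathrm{vol}(T)$ edges are cut. $\square$

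**Lemma 8.2.** *We have $c\eta h\le\lambda_2\le C\eta h$ and $\lambda_3\ge ch$. For a suitable sign of $f_2$, there are numbers $a_1,a_2,a_3$ with*
$$\Bigl\|f_2-\sum_ia_i1_{S_i}\Bigr\|^2\le C/g,\qquad a_2\ge1/2,\qquad a_1-a_2\ge c\eta.$$

*Proof.* For any function $f$, let $a_i$ be its unweighted average over $X_i$. Expansion gives
$$\sum_i\sum_{x\in X_i}(f(x)-a_i)^2\le\frac{4\,\mathrm{vol}(G)}d\,\mathcal E(f).\tag{8.1}$$
Combine this first with Cauchy–Schwarz along each cycle, and then with the triangle inequality across each matching edge. We obtain
$$\Bigl\|f-\sum_ia_i1_{S_i}\Bigr\|^2\le C\ell^2\mathcal E(f),\qquad h(a_1-a_2)^2+\eta h(a_2-a_3)^2\le C\mathcal E(f).\tag{8.2}$$

Since $\ell^2\le1/h$, we get $\mathcal E(f)\ge c\eta h\|f\|^2$ when $a_2=0$, and $\mathcal E(f)\ge ch\|f\|^2$ when $a_2=a_3=0$. The min–max principle gives the two lower bounds. The test function $1_{S_3}-\pi(S_3)$ gives $\lambda_2\le C\eta h$.

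Now take $f=f_2$. Then (8.2) gives the claimed norm bound and $|a_1-a_2|\le C\sqrt\eta$. As $f_2$ has mean zero and norm one, we can choose its sign so that $a_1$ and $a_2$ are both close to $1/\sqrt2$.

Summing over the matching edges from $x\in X_1$ to $y\in X_2$, we have
$$\sum(f_2(x)-f_2(y))=2\,\mathrm{vol}(G)\,\lambda_2\langle f_2,1_{S_1}\rangle\ge c\eta p.$$
By (8.1) and Cauchy–Schwarz, the left side differs from $p(a_1-a_2)$ by at most $Cp\sqrt{\eta/d}$. For $d$ large in terms of $\eta$, this gives $a_1-a_2\ge c\eta$. $\square$

The cycles carry explicit eigenfunctions. For $1\le s<\ell/2$, put the value $\sin(2\pi si/\ell)$ on the $i$th vertex of one cycle, counted from its root, and zero elsewhere. This is an eigenfunction of $\Delta$ with eigenvalue $\sin^2(\pi s/\ell)$ and squared norm $\ell/\mathrm{vol}(G)$. Each of these eigenvalues has multiplicity at least $N$. The smallest is $\lambda_*=\sin^2(\pi/\ell)$, which is of order $\phi^2$.

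Define $\omega(v)=\sum_{j\ge2}r_j^{2m}f_j(v)^2$.

**Lemma 8.3.** *With probability at least $1-\epsilon/2$, random seeds satisfy, for all $\alpha\in(0,1)$,*
$$\omega(v_2)\ge cN\,r(\lambda_*)^{2m}\qquad\text{and}\qquad\omega(v_2)\ge2\,\omega(v_1).$$

*Proof.* With probability at least $1-\epsilon/4$, the position $i$ of $v_2$ on its cycle satisfies $\sin^2(2\pi i/\ell)\ge c$. The eigenfunction with $s=1$ then gives the first inequality. Such a vertex has degree 2, and every $r_j\ge\alpha$, so also
$$\omega(v_2)\ge\alpha^{2m}\,\mathrm{vol}(G)/3.\tag{8.3}$$

We next show that the slow eigenfunctions put little mass on $S_1$. Let $\mathcal E_1$ be the part of $\mathcal E$ that comes from edges inside $S_1$. Let $B$ be the set of the $p$ vertices of $X_2$ matched to $X_1$. Expansion gives
$$\|f1_{S_1}\|^2\le\frac{\langle f,1_{S_1}\rangle^2}{\pi(S_1)}+6\,\mathcal E_1(f).$$
Expanding $\langle f_j1_{S_1},\Delta f_j\rangle$ over the edges, and using $a(a-a')\ge-a'^2/4$ on the matching edges, gives
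$$\mathcal E_1(f_j)\le\lambda_j\|f_j1_{S_1}\|^2+\frac1{8\,\mathrm{vol}(G)}\sum_{y\in B}f_j(y)^2.$$
Combining these for $\lambda_j\le1/12$ and summing, we get
$$\sum_{\lambda_j\le1/12}\|f_j1_{S_1}\|^2\le2+\frac32\sum_{y\in B}\frac1{d_y}\le2+p.$$

So with probability at least $1-\epsilon/4$, both $f_2(v_1)^2+f_3(v_1)^2\le C$ and $\sum_{\lambda_j\le1/12}f_j(v_1)^2\le Cp$. On this event, for all $\alpha$,
$$\omega(v_1)\le Cr_2^{2m}+Cp\,r_4^{2m}+(12\alpha)^{2m}\,\mathrm{vol}(G)/d.$$
For all positive $\lambda,\lambda'$ we have $r(\lambda)\le\max(1,\lambda'/\lambda)\,r(\lambda')$. By Lemmas 8.2 and 5.1, $r_2\le C(g/\eta)\,r(\lambda_*)$ and $r_4\le C\,r(\lambda_*)$. Comparing with the two lower bounds on $\omega(v_2)$ gives
$$\frac{\omega(v_1)}{\omega(v_2)}\le C\left(\frac1{\eta^{2m}M}+h\ell+\frac1d\right)\le\frac12.\qquad\square$$

*Proof of Theorem 4.4.* (i) By Lemmas 8.2 and 5.2,
$$\sum_{j\ge3}\lambda_j^{-2m-2}\le Ch^{-2m-2}+CN\phi^{-4m-4}\le Ch^{-2m-2}(1+M/g^2),$$
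and we may assume $g^2\ge M$. By Markov's inequality and Lemma 8.2, with probability at least $1-\epsilon/2$ we have
$$f_2(v_1)-f_2(v_2)\ge c\eta,\qquad\sum_{j\ge3}\frac{f_j(v_i)^2}{\lambda_j^{2m+2}}\le Ch^{-2m-2}\quad(i=1,2).\tag{8.4}$$

Fix seeds satisfying (8.4) and Lemma 8.3, and let $\alpha$ be arbitrary. By (3.1), every $x\in R_2$ satisfies
$$\Lambda(x):=\sum_{j\ge2}r_j^{m+1}f_j(x)\bigl(f_j(v_2)-f_j(v_1)\bigr)\ge\frac{\omega(v_2)-\omega(v_1)}2\ge\frac{\omega(v_2)}4>0.$$

Suppose first that $b\ge\eta h$. Then $r(\lambda_*)\ge c\eta/g$, so $\omega(v_2)\ge c\eta^{2m}M$. Since $\|\Lambda\|\le2\sqrt{\omega(v_2)}$, Chebyshev's inequality gives
$$\pi(R_2)\le64/\omega(v_2)\le C/(\eta^{2m}M).$$

Suppose next that $b<\eta h$. Then $r_2\ge cb/(\eta h)$. By (8.4) and $r_j\le b/\lambda_j$, the sum of the terms of $\Lambda$ with $j\ge3$ has norm at most
$$C(b/h)^{m+1}\le C(\eta r_2)^{m+1}.$$
By Lemma 8.2, $f_2\ge1/4$ on $S_2$ outside a set of measure $C/g$. Wherever $f_2\ge1/4$, the term with $j=2$ is at most $-c\eta r_2^{m+1}$. Chebyshev's inequality gives
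$$\pi(R_2\cap S_2)\le C/g+C\eta^{2m}.$$

In both cases our choice of constants makes $\pi(R_2\cap S_2)\le1/20$. Since $\pi(S_2)\ge0.3$, the error is at least $1/4$.

(ii) By (3.3), $\Phi=\sum_{j\ge2}\psi(b/\lambda_j)$, where $\psi(x)=x^2/(1+x)^4$. We have $\psi'>0$ on $(0,1)$ and $\psi'<0$ on $(1,\infty)$. Every root of $\Phi'$ in $(0,1)$ therefore satisfies $\lambda_2\le b\le1$.

If $b\le\lambda_*$, then
$$\Phi\ge\frac N{16}\left(\frac{\lambda_2}{\lambda_*}\right)^2\ge c\eta^2M.$$
If $\lambda_*\le b\le1$, one of the eigenvalues $\sin^2(\pi s/\ell)$ lies in $[b/4,b]$, so $\Phi\ge N\psi(4)$. Both bounds exceed $1$ when $M$ is large. $\square$

## References

[Alon and Roichman 94] N. Alon and Y. Roichman. "Random Cayley Graphs and Expanders." *Random Structures and Algorithms* 5 (1994), 271–284.

[Chiplunkar et al. 18] A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, and Y. Peres. "Testing Graph Clusterability: Algorithms and Lower Bounds." In *Proceedings of FOCS*, 2018. arXiv:1808.04807.

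[Chung 97] F. Chung. *Spectral Graph Theory*. American Mathematical Society, 1997.

[Chung and Tsiatas 12] F. Chung and A. Tsiatas. "Finding and Visualizing Graph Clusters Using PageRank Optimization." *Internet Mathematics* 8:1–2 (2012), 46–72.

[Czumaj et al. 15] A. Czumaj, P. Peng, and C. Sohler. "Testing Cluster Structure of Graphs." In *Proceedings of STOC*, 2015. arXiv:1504.03294.

[Friedman 08] J. Friedman. "A Proof of Alon's Second Eigenvalue Conjecture and Related Problems." *Memoirs of the American Mathematical Society* 195:910 (2008).

[Gluch et al. 21] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, and C. Sohler. "Spectral Clustering Oracles in Sublinear Time." In *Proceedings of SODA*, 2021.

[Goel et al. 06] S. Goel, R. Montenegro, and P. Tetali. "Mixing Time Bounds via the Spectral Profile." *Electronic Journal of Probability* 11 (2006), 1–26.

[Lyons and Oveis Gharan 18] R. Lyons and S. Oveis Gharan. "Sharp Bounds on Random Walk Eigenvalues via Spectral Embedding." *International Mathematics Research Notices*, 2018. arXiv:1211.0589.

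[Peng 20] P. Peng. "Robust Clustering Oracle and Local Reconstructor of Cluster Structure of Graphs." In *Proceedings of SODA*, 2020.

[Peng et al. 17] R. Peng, H. Sun, and L. Zanetti. "Partitioning Well-Clustered Graphs: Spectral Clustering Works!" *SIAM Journal on Computing* 46 (2017), 710–743.

[Shen and Peng 23] R. Shen and P. Peng. "A Sublinear-Time Spectral Clustering Oracle with Improved Preprocessing Time." arXiv:2310.17878, 2023.

[von Luxburg et al. 14] U. von Luxburg, A. Radl, and M. Hein. "Hitting and Commute Times in Large Random Neighborhood Graphs." *Journal of Machine Learning Research* 15 (2014), 1751–1798.
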